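# Polynomially Many Particles Suffice for Regularized Stein Variational Gradient Descent on Targets with Hidden Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized Stein variational gradient descent (R-SVGD) is a deterministic particle method designed to follow the Wasserstein gradient flow of the relative entropy. Its finite-particle guarantees in non-kernelized metrics rest on a source condition on the unknown law of the particles. We prove guarantees without that condition, using a standard kernel and a number of particles polynomial in the dimension $d$. The targets include Gibbs measures with summable finite-order interactions in an unknown orthonormal basis, and Gaussians tilted by two-layer networks of bounded norm. For each accuracy $\varepsilon$, $d^{O_\varepsilon(1)}$ particles follow the low-dimensional marginals of the flow on any fixed time interval, with no convexity assumption. With linear tempering and a log-Sobolev inequality, the last iterate is within $\varepsilon$ of an independent sample from the target, in relative entropy per particle and coordinate.

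## 1 Introduction

Let $\pi\propto e^{-V}$ be a probability density on $\mathbb R^d$, accessible through $\nabla V$. The Wasserstein gradient flow (WGF) of $\mathsf{KL}(\cdot|\pi)$ is the Fokker–Planck equation (Jordan et al., 1998)
$$\partial_t\rho_t=\Delta\rho_t+\nabla\cdot(\rho_t\nabla V).\tag{1}$$
Langevin particles simulate (1) at a cost polynomial in $d$. We ask whether a deterministic particle method with a generic kernel can do the same.

Stein variational gradient descent (SVGD; Liu and Wang, 2016) smooths the velocity of (1) with a kernel, and so follows a different flow. He et al. (2024) introduced R-SVGD, which undoes the smoothing with a resolvent controlled by a parameter $\nu$.

For SVGD, Shi and Mackey (2023) gave the first finite-particle rate in kernel Stein discrepancy (KSD). Banerjee et al. (2025) improved it to $N^{-1/2}$, and Z. Liu et al. (2026) weakened the assumptions. The Wasserstein rates of Banerjee et al. have exponents of order $1/d$.

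The closest work is He et al. (2026). They bound the Fisher information and the $W_1$ error of the time-averaged one-particle law of R-SVGD, with polynomial dependence on $d$ and $1/\nu$. These bounds require $\nu$ to lie below a threshold defined by negative powers of the kernel operator applied to the score of the particle law. The threshold is not known to be positive in general, and its dependence on $d$ is not controlled. The number of particles needed in high dimension is therefore left open.

| Work | Method | Metric | Scope | Particles for fixed accuracy |
|---|---|---|---|---|
| Banerjee et al. (2025); Z. Liu et al. (2026) | SVGD | KSD, time average | smooth targets | polynomial in $d$ |
| Banerjee et al. (2025) | SVGD | empirical $W_2$, time average | bilinear plus Matérn kernel | exponential in $d$ |
| He et al. (2026) | R-SVGD | Fisher and $W_1$, time average | source condition on the particle law | depends on that condition |
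| **Theorem 2** | R-SVGD | $W_1$ to the WGF marginals, all $t\le T$ | Assumption 3 | $d^{O_{\varepsilon,T}(1)}$ |
| **Theorem 3** | tempered R-SVGD | KL and $W_2^2$ per coordinate, last iterate | Assumptions 3 and 4 | $d^{O_\varepsilon(1)}$ |

*Table 1: Finite-particle guarantees. The metrics differ between rows.*

Our hypotheses concern only the kernel, the potential and the initial law.

- **Theorem 1.** For potentials with bounded Hessian, the empirical measure solves (1) against the kernel's test functions, with error $\mathrm{poly}(d)\sqrt\nu$.
- **Theorem 2.** If the directional derivatives of $V$ are averages of functions of a few projections, polynomially many particles follow the marginals of (1) along those projections. The algorithm is not told the projections.
- **Theorem 3.** With tempering, the joint law of all particles approaches $\pi^{\otimes N}$ in normalized relative entropy.

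To our knowledge, these are the first polynomial particle bounds in such metrics for a noise-free SVGD-type method with a generic kernel and non-Gaussian targets, without an assumption on the trajectory.

### 1.1 R-SVGD Algorithm

Normalize $V(0)=0$ and put $U=V-|x|^2/2$. Fix a horizon $T\ge1$ and a step size $h$ with $T/h\in\mathbb N$, and write $t_n=nh$. Let
$$V_t=\tfrac12|x|^2+\theta_tU,\qquad \pi_t=e^{-V_t}/Z_t,\qquad \mathcal L_t=\Delta-\nabla V_t\cdot\nabla .$$
The *plain* algorithm has $\theta_t\equiv1$, and the *tempered* one has $\theta_t=t/T$. Let $\rho_t$ be the law of the solution of $dY_t=-\nabla V_t(Y_t)\,dt+\sqrt2\,dB_t$ with $Y_0\sim\rho_0$. In the plain case it solves (1).

Draw $X_0^1,\dots,X_0^N$ independently from $\rho_0$. With the Gram matrix $K_n=(k(X_n^i,X_n^l))_{i,l}$, the update of He et al. (2024) is
$$\underline X_{n+1}=\underline X_n-h\Big(\frac{1-\nu}NK_n+\nu I_N\Big)^{-1}\frac1N\Big(K_n\nabla V_{t_n}(\underline X_n)-\sum_{l=1}^N\nabla_2k(\underline X_n,X_n^l)\Big).\tag{2}$$
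Write $\rho_n^N$ for the empirical measure, $p_n^N$ for the joint law, and $\rho^N(t)=\rho^N_{\lfloor t/h\rfloor}$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Then (2) reads $X_{n+1}^i=X_n^i+h\phi_n(X_n^i)$, where $\phi_n\in\mathcal H^d$ is determined by
$$(1-\nu)\rho_n^N(\phi_n\cdot\psi)+\nu\langle\phi_n,\psi\rangle_{\mathcal H^d}=\rho_n^N(\nabla\cdot\psi-\psi\cdot\nabla V_{t_n})\quad\text{for all }\psi\in\mathcal H^d.\tag{3}$$
Testing (3) with $\psi=k(\cdot,X_n^i)e_a$ recovers (2). The regularized Fisher information of $\rho_n^N$ is
$$I_n=(1-\nu)\rho_n^N(|\phi_n|^2)+\nu\|\phi_n\|_{\mathcal H^d}^2 .$$

### 1.2 Main challenges

A direct proof would show that $\phi_n$ approximates $\nabla\log(\pi/\rho_t)$. This is a high-dimensional regression problem for a function whose structure we do not control. We avoid it. By (3), the empirical measure nearly solves a *linear* equation on low-degree test functions, even where the velocity is inaccurate. Three difficulties remain.

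First, the error in this equation involves $\nu\|\phi_n\|_{\mathcal H^d}$, which need not be small for clustered particles. We control it with the entropy of the joint law, following Banerjee et al. (2025) and He et al. (2026).

Second, we can afford only test polynomials whose degree is independent of $d$. Their equations do not close, and a small distant mass can distort high moments. Lemmas 2 and 3 show that the truncated equations still determine the marginals. This dimension-free stability is the main new step.

Third, close marginals do not imply small relative entropy. Under tempering, however, the relative entropy is bounded by the accumulated error in the single observable $U$, which the marginals control.

## 2 Convergence of R-SVGD to the Wasserstein Gradient Flow

Fix constants $A,L\ge2$ and an integer $q\ge1$. Let $D\ge\max(d,2)$ be a size parameter. One takes $D=d$ when $d$ is large; allowing $D>d$ covers small dimensions. The results of this section hold for both schedules.

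**Assumption 1 (Kernel).** The kernel $k$ is smooth, symmetric and positive semi-definite, and:

1. $\partial_x^\beta\partial_y^\beta k(x,y)|_{y=x}\le D^A$ for all $x$ and $|\beta|\le2$.
2. For some $\ell$ with $D^{1+1/A}\le\ell^2\le D^A$, the kernel $k(x,y)-D^{-A}e^{-|x-y|^2/(2\ell^2)}$ is positive semi-definite.

The Gaussian kernel with such a bandwidth $\ell$ qualifies. So does the inverse multiquadric kernel $(1+|x-y|^2/b^2)^{-\gamma}$, $\gamma>0$, for every bandwidth $b\in[1,D]$, with $A$ depending only on $\gamma$ (Appendix E). This includes $b=1$ and $b=\sqrt d$.

**Assumption 2 (Potential and initial law).** We have $V\in C^2$, $\|\nabla^2V\|_{\rm op}\le L$, $|\nabla V(0)|\le L\sqrt d$ and $\log\int e^{-V}\le D^A$. The density $\rho_0$ is supported in $\{|x|\le L\sqrt D\}$ and satisfies $\int\rho_0\log\rho_0\le D^A$.

All our theorems use the tuning rule
$$0<\nu\le D^{-c},\qquad N\ge\nu^{-3},\qquad h\le\nu^5,\tag{4}$$
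with an exponent $c$ that does not depend on $d$ or $D$. At the smallest allowed values of $1/\nu$, $N$ and $1/h$, the whole run takes $D^{O(c)}$ arithmetic operations and evaluations of $\nabla V$, $k$ and $\nabla_2k$.

### 2.1 The empirical measure as a weak solution

**Theorem 1.** Under Assumptions 1(1) and 2, there are $c=c(A)$ and $D_0=D_0(A,L,T)$ such that, if $D\ge D_0$ and (4) holds, then
$$\mathbb E\sup_{t\le T}\ \sup_{\|\nabla f\|_{\mathcal H^d}\le1}\Big|\rho^N(t)(f)-\rho_0^N(f)-\int_0^t\rho^N(s)(\mathcal L_sf)\,ds\Big|\le D^c\sqrt\nu ,\tag{5}$$
and $\mathbb E\sup_{t\le T}\rho^N(t)(|x|^2)\le D^{A+1}$.

### 2.2 Convergence of marginals in Wasserstein distance

For $\mathbf u=(u_1,\dots,u_j)$ and $f:\mathbb R^j\to\mathbb R$, write $f_{\mathbf u}(x)=f(u_1\cdot x,\dots,u_j\cdot x)$. For a measure $\xi$, let $\xi^{\mathbf u}$ be the joint law of these $j$ projections.

**Assumption 3 (Closed dictionary).** There is a subset $\mathcal U$ of the closed unit ball such that, for each $u\in\mathcal U$:

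1. $u\cdot\nabla V$ is a finite convex combination of functions $g_{\mathbf v}$, where $\mathbf v\in\mathcal U^q$, $|g(0)|\le L$, and $g$ is $L$-Lipschitz in each variable.
2. $\|u\cdot x\|_{L^{2n}(\rho_0)}\le L\sqrt n$ for all integers $n\ge1$.

Neither the size of $\mathcal U$ nor the number of terms is restricted. All conditions on $\rho_0$ hold for the standard Gaussian conditioned on $|x|\le2\sqrt D$, which we call the *Gaussian initialization*.

Part 1 and the derivative bounds of Assumption 2 hold in the following examples, after enlarging $L$ (Appendix E).

**(a) Gibbs measures in an unknown basis.** Let $V(x)=\sum_{|S|\le q}V_S(y_S)$, where $y=Ox$ and $O$ is orthogonal. Let $c_S$ bound the second partial derivatives of $V_S$ and its first partial derivatives at $0$, and suppose $\sum_{S\ni a}c_S\le L$ for every $a$. Here $\mathcal U$ consists of the rows of $O$. This covers independent components, bounded-degree Markov random fields, and dense mean-field or long-range interactions. The interactions need not be weak or convex.

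**(b) Gaussians tilted by a two-layer network.** Let $V(x)=\frac12x^\top\mathsf Hx+\sum_ic_iF_i(v_i\cdot x)$, with $\mathsf H$ symmetric, $\|\mathsf H\|_{\rm op}\le L$, $\sum_i|c_i|\le1$, $|v_i|\le1$ and $|F_i'(0)|,|F_i''|\le L$. Here $\mathcal U$ is the whole unit ball.

**Theorem 2.** Let Assumptions 1–3 hold, and fix $j\in\mathbb N$, $T\ge1$ and $\varepsilon\in(0,\frac12]$. There are $C=C(A,L,q,j)$ and $D_0=D_0(A,L,q,j,T,\varepsilon)$ with the following property. If $D\ge D_0$ and (4) holds with
$$c=\exp\big(C(T+\log(1/\varepsilon))^2\big),$$
then
$$\mathbb E\ \sup_{t\le T}\ \sup_{\mathbf u\in\mathcal U^j}W_1\big(\rho^N(t)^{\mathbf u},\rho_t^{\mathbf u}\big)\le\varepsilon .$$
If each convex combination in Assumption 3 has a single term, as for bounded-degree Markov random fields, one can take $c=(e^T/\varepsilon)^C$.

**Remark 1 (Fixed dimension).** When $d$ is fixed, Assumption 3(1) holds for every potential in Assumption 2, with $q=d$. Taking $j=d$ gives convergence of the full empirical measure to the WGF, with no source condition.

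## 3 Convergence of Tempered R-SVGD in Relative Entropy

We now consider the tempered algorithm with the Gaussian initialization.

**Assumption 4.** There are $\alpha\in(0,1]$ and $d_*\in[1,d]$ such that:

1. Each $\pi_t$ satisfies the log-Sobolev inequality $\mathsf{KL}(\rho|\pi_t)\le\frac1{2\alpha}\int|\nabla\log(\rho/\pi_t)|^2d\rho$. Moreover, $\pi_t(|x|^2)\le Ld$ and $\pi_t(|\nabla U|^2)\le Ld_*$.
2. $U/d_*$ is a probability mixture of functions $G_{\mathbf u}$, where $\mathbf u\in\mathcal U^{q+1}$ and $G$ is locally Lipschitz with $G(0)=0$ and $|\nabla G(z)|\le L(1+|z|)$.

**Theorem 3.** Let Assumptions 1–4 hold and let $\varepsilon\in(0,\frac12]$. There are $C_1,C_2$ depending only on $A,L,q,\alpha$, and $D_0$ depending on these and $\varepsilon$, with the following property. If $D\ge D_0$, $T=C_1/\varepsilon$, and (4) holds with $c=\exp(C_2/\varepsilon^2)$, then the last iterate $n=T/h$ satisfies
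$$\mathsf{KL}\big(\mathrm{Law}(X_n^1)\,\big|\,\pi\big)\le\frac1N\mathsf{KL}\big(p_n^N\,\big|\,\pi^{\otimes N}\big)\le\varepsilon d_*,\qquad\frac1NW_2^2\big(p_n^N,\pi^{\otimes N}\big)\le\frac{2\varepsilon d_*}\alpha .$$

**Corollary 1 (Strongly log-concave targets).** Let Assumptions 1–3 hold with the Gaussian initialization. Suppose that $\nabla^2V\succeq\alpha I$ and that $\mathcal U$ contains an orthonormal basis $(u_a)$. Then $D^{O_\varepsilon(1)}$ particles and iterations suffice for each of the following, once $D\ge D_0$.

1. The last iterate of tempered R-SVGD satisfies $\mathsf{KL}(p_n^N|\pi^{\otimes N})\le\varepsilon Nd$.
2. The last iterate of plain R-SVGD, with $T=O(\log(1/\varepsilon))$, satisfies $\frac1d\sum_a\mathbb E\,W_1(\rho^N(T)^{u_a},\pi^{u_a})\le\varepsilon$.

**Remark 2.** In part 1, the particles can be coupled to $N$ independent samples from $\pi$ with mean squared error $2\varepsilon/\alpha$ per coordinate. This excludes the variance collapse seen with few particles (Ba et al., 2022).

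In example (b) with $\mathsf H=I$, $c_i\ge0$ and convex $F_i$ with $|F_i'|\le L$, Assumption 4 holds with $d_*=1$ after enlarging $L$. The bound is then unnormalized, and each particle is close to $\pi$ in total variation.

**Remark 3 (Scope).** The exponent $c$ grows rapidly with $1/\varepsilon$, and we do not claim it is optimal or practical. Theorem 3 uses tempering and does not bound the Fisher information. Assumption 3 does not cover all potentials with bounded Hessian uniformly in $d$. We leave that case open.

## Appendix A. Additional Related Works

For Gaussian targets and bilinear kernels, the moment equations of SVGD close exactly (T. Liu et al., 2023; Balasubramanian et al., 2026). Other recent analyses add Langevin noise (Banerjee and Kim, 2026) or adapt the kernel to the target (Teolis and de Hoop, 2026). Wang et al. (2018), Zhuo et al. (2018) and Chen and Ghattas (2020) address high dimension by building a graph or a subspace into the algorithm. Annealed SVGD was proposed by D'Angelo and Fortuin (2021).

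Other deterministic methods for (1) include the blob method (Carrillo et al., 2019) and kernel score estimation (Maoutsa et al., 2020). Hess-Childs et al. (2026) point out that score-estimation methods implicitly rely on structure in the score. Our structural assumption concerns $V$ alone.

The proofs borrow several ideas. Liu and Wang (2018) interpret fixed points of SVGD through moment matching. Ghorbani et al. (2021) show that kernel regression in high dimension resolves polynomials degree by degree. Lemma 2 combines Maurey's sampling argument (see Barron, 1993), a commutator bound as in DiPerna and Lions (1989), and Fourier mollification followed by Taylor expansion (see Diakonikolas et al., 2010). Bounding relative entropy by excess work, as in Theorem 3, is classical in nonequilibrium thermodynamics (see Jarzynski, 1997).

## Appendix B. Notations

| Symbol | Meaning |
|---|---|
| $\xi(f)$ | $\int f\,d\xi$ |
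| $C$ | a constant depending only on $A,L,q,j$, and on $\alpha$ in Appendix D |
| $C_*$ | a constant that may also depend on $T$, $\varepsilon$ and the degree $\kappa$ below, but not on $d$ or $D$ |
| $o(1)$ | a term tending to $0$ as $D\to\infty$ with these parameters fixed, uniformly in everything else |
| $\mathsf P$ | a quantity at most $D^{c'}$ for $D\ge D_0$, where $c'$ depends only on $A$ |
| $\lVert Q\rVert_1$ | the sum of the absolute values of the coefficients of a polynomial $Q$ |

These quantities may change from line to line. Assumption 2 gives $\|\nabla^2V_t\|_{\rm op}\le L$, $|\nabla V_t|\le L(\sqrt d+|x|)$ and $|U|\le C(d+|x|^2)$. Itô's formula and Grönwall's lemma give $\rho_t(|x|^4)\le C_*D^2$ for $t\le T$.

## Appendix C. Proofs for Section 2

We prove each theorem first, and then the lemmas it uses.

### C.1 The weak formulation

Define the free energy per particle by
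$$\mathcal F_n=\mathbb E\rho_n^N(V_{t_n})+\frac1N\int p_n^N\log p_n^N=\frac1N\mathsf{KL}(p_n^N|\pi_{t_n}^{\otimes N})-\log Z_{t_n}.$$

**Proof of Theorem 1.** Put $S_n=\sum_{i<n}h\,\mathbb EI_i$. Since $\rho_i^N(|\phi_i|^2)\le2I_i$, the Cauchy–Schwarz inequality gives
$$\mathbb E\max_{i\le n}\rho_i^N(|x|^2)\le2L^2D+4TS_n.\tag{6}$$
By Assumption 2 and Hölder's inequality, $\mathcal F_n\ge-\log Z_{t_n}\ge-D^A$. Also $\mathcal F_0\le CD^A$.

Sum inequality (7) of Lemma 1, using (6) and $\theta_{t_{i+1}}-\theta_{t_i}\le h/T$. For $c$ large enough that $T\mathsf P\nu\le1$, we obtain
$$S_n\le CD^A+Ch\sum_{i\le n}S_i .$$
The discrete Grönwall lemma gives $S_n\le C_*D^A$. With (6), this proves the second-moment bound.

Now let $\|\nabla f\|_{\mathcal H^d}\le1$. Then $\nabla f$ and $\nabla^2f$ are bounded by $\mathsf P$. Taking $\psi=\nabla f$ in (3),
$$\big|\rho_n^N(\phi_n\cdot\nabla f-\mathcal L_{t_n}f)\big|=\nu\big|\rho_n^N(\phi_n\cdot\nabla f)-\langle\phi_n,\nabla f\rangle_{\mathcal H^d}\big|\le\mathsf P\nu\|\phi_n\|_{\mathcal H^d}\le\mathsf P\sqrt{\nu I_n}.$$
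By Taylor's formula and Lemma 1,
$$\big|\rho_{n+1}^N(f)-\rho_n^N(f)-h\rho_n^N(\phi_n\cdot\nabla f)\big|\le\mathsf Ph^2/\nu .$$
For $s\in[t_n,t_{n+1}]$, Lemma 1 also gives
$$|\rho_n^N(\mathcal L_sf-\mathcal L_{t_n}f)|\le\mathsf Ph/\nu,\qquad|\rho_n^N(\mathcal L_sf)|\le\mathsf P/\nu .$$
The last bound handles an incomplete final step. Hence the supremum in (5) is at most $\mathsf P(\sqrt\nu\sum_nh\sqrt{I_n}+h/\nu)$. Its expectation is at most $\mathsf P(\sqrt{\nu TS_{T/h}}+\nu^4)\le\mathsf P\sqrt\nu$. ∎

**Lemma 1 (Free energy).** Under the hypotheses of Theorem 1, almost surely $\rho_n^N(|x|^2)+I_n\le\mathsf P/\nu$ for all $n\le T/h$. Moreover,
$$\mathcal F_{n+1}\le\mathcal F_n-h\,\mathbb EI_n+h\mathsf P\nu+(\theta_{t_{n+1}}-\theta_{t_n})\,\mathbb E\rho_{n+1}^N(U).\tag{7}$$

*Proof.* Let $\Phi(x)=k(\cdot,x)$. Assumption 1(1) says that $\|\partial^\beta\Phi(x)\|_{\mathcal H}\le D^{A/2}$ for $|\beta|\le2$. Fix $t=t_n$. For any configuration $\underline x$ with empirical measure $\xi$, define $\phi$ and $I$ by (3).

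Taking $\psi=\phi$ gives
$$I=\xi(\nabla\cdot\phi-\phi\cdot\nabla V_t)\le\sqrt I\Big(\mathsf P\nu^{-1/2}+\sqrt2\,L\,\xi(|x|^2)^{1/2}\Big).\tag{8}$$
One step increases $\xi(|x|^2)^{1/2}$ by at most $h\sqrt{2I}$. By Grönwall's lemma, all iterates therefore lie in an open convex set $\Omega=\{\underline x:\xi(|x|^2)<\mathsf P/\nu\}$. On $\Omega$, (8) gives $I\le\mathsf P/\nu$ and $\|\phi\|_{\mathcal H^d}\le\mathsf P/\nu$.

Let $\mathcal S=\xi(\Phi\otimes\Phi)$. Equation (3) reads $((1-\nu)\mathcal S+\nu)\phi_a=\xi(\partial_a\Phi-\Phi\,\partial_aV_t)$. Differentiating it in the coordinate $x_b^l$ gives
$$((1-\nu)\mathcal S+\nu)\,\partial_{x_b^l}\phi_a=\frac1N\,\partial_{y_b}\Big[\partial_a\Phi(y)-\Phi(y)\big(\partial_aV_t(y)+(1-\nu)\phi_a(y)\big)\Big]_{y=x^l}.$$
The operator on the left is at least $\nu$. So on $\Omega$,
$$\sum_{a,b,l}\|\partial_{x_b^l}\phi_a\|_{\mathcal H}\le\frac{\mathsf P}\nu\big(1+\xi(|\nabla V_t|)+\|\phi\|_{\mathcal H^d}\big)\le\frac{\mathsf P}{\nu^2}.$$

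Let $\mathsf J$ be the Jacobian of $\underline x\mapsto(\phi(x^i))_{i\le N}$. Its entries are $\mathbf 1_{i=l}\,\partial_b\phi_a(x^i)+(\partial_{x_b^l}\phi_a)(x^i)$. Thus its absolute row sums are at most $\mathsf P\nu^{-2}$, and
$$|\operatorname{tr}\mathsf J-N\xi(\nabla\cdot\phi)|\le\mathsf P\nu^{-2}.$$
By (4), $h\mathsf P\nu^{-2}\le\frac12$. The update is then the identity plus a contraction in the maximum norm, so it is a diffeomorphism of $\Omega$ onto its image.

Every eigenvalue of $\mathsf J$ has modulus at most $\mathsf P\nu^{-2}$, and $|\log(1+z)-z|\le|z|^2$ for $|z|\le\frac12$. Consequently
$$\frac1N\log\det(\mathrm{Id}+h\mathsf J)\ge h\,\xi(\nabla\cdot\phi)-h\mathsf P\Big(\frac1{N\nu^2}+\frac h{\nu^4}\Big)\ge h\,\xi(\nabla\cdot\phi)-h\mathsf P\nu .$$
By the change of variables formula, $\frac1N\int p_n^N\log p_n^N$ decreases by the expectation of the left side. The energy $\xi(V_t)$ increases by at most $h\,\xi(\phi\cdot\nabla V_t)+Lh^2I$. Add these contributions, use the identity in (8), and replace $V_{t_n}$ by $V_{t_{n+1}}$. This gives (7). ∎

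### C.2 Stability of the truncated moment equations

Set
$$\sigma(x)=\frac{|x|^2}{2\ell^2},\qquad w=e^{-\sigma},\qquad\tau=\frac D{\ell^2}\le D^{-1/A}.$$
For a measurable curve $(\xi_t)_{t\le T}$ of probability measures, write $\tilde\xi_t=w\,\xi_t$ and
$$\mathcal E_t(f)=\xi_t(f)-\rho_0(f)-\int_0^t\xi_s(\mathcal L_sf)\,ds .$$
Given an integer $\kappa\ge1$, let $J=\lceil A(A\kappa+1)\rceil$. Call the curve **$\kappa$-accurate** if
$$|\mathcal E_t(x^\beta w)|\le D^{-A\kappa-1}\qquad\text{for all }t\le T\text{ and }|\beta|\le2J.$$
The exact flow $\rho_t$ is $\kappa$-accurate for every $\kappa$, since its errors vanish by Itô's formula.

**Proof of Theorem 2.** Take $\kappa$ from Lemma 2 below, with accuracy $\varepsilon/2$. We have the expansion
$$e^{-|x-y|^2/(2\ell^2)}=\sum_\beta\frac{x^\beta w(x)\,y^\beta w(y)}{\beta!\,\ell^{2|\beta|}}.$$
If $a^2k-f\otimes f$ is positive semi-definite, then $\|f\|_{\mathcal H}\le a$ (Aronszajn, 1950). Assumption 1(2) therefore gives $\|x^\beta w\|_{\mathcal H}^2\le D^A\beta!\,\ell^{2|\beta|}$. Since
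$$\partial_a(x^\beta w)=\beta_ax^{\beta-e_a}w-\ell^{-2}x^{\beta+e_a}w,$$
we get $\|\nabla(x^\beta w)\|_{\mathcal H^d}\le D^{C\kappa}$ for $|\beta|\le2J$ and large $D$.

Independence of the initial particles gives $\mathbb E|(\rho_0^N-\rho_0)(x^\beta w)|\le D^{C\kappa}N^{-1/2}$. There are at most $D^{C\kappa}$ multi-indices. So Theorem 1 and Markov's inequality show that
$$\mathbb P\big(\rho^N(\cdot)\text{ is not }\kappa\text{-accurate}\big)\le D^{C\kappa}\sqrt\nu\le D^{-\kappa},\tag{9}$$
provided that $c$ in (4) is at least a large constant times $\kappa$. The stated values of $c$ satisfy this.

Let $f:\mathbb R^j\to\mathbb R$ be 1-Lipschitz with $f(0)=0$, so that $|f_{\mathbf u}|\le\sqrt j\,|x|$. Put $Y=\sup_{t\le T}\rho^N(t)(|x|^2)^{1/2}$. If the empirical curve is $\kappa$-accurate, Lemmas 2 and 3 give
$$|\rho^N(t)(f_{\mathbf u})-\rho_t(f_{\mathbf u})|\le\varepsilon/2+\sqrt j\,YD^{-\kappa/2}$$
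simultaneously for all $t$, $\mathbf u$ and $f$. Otherwise the left side is at most $C_*(Y+\sqrt D)$.

Apply Kantorovich duality, the Cauchy–Schwarz inequality, (9), and $\mathbb EY^2\le D^{A+1}$. The expectation in the theorem is then at most $\varepsilon/2+C_*D^{(A+1-\kappa)/2}$. This is at most $\varepsilon$ for large $D$, because $\kappa\ge A+4$. ∎

**Lemma 2 (Stability).** Let Assumptions 2 and 3 hold, let $\ell$ be in the range given in Assumption 1, and let $\varepsilon\in(0,\frac12]$. There is an integer $\kappa$, independent of $d$ and $D$, with
$$A+4\le\kappa\le\exp\big(C(T+\log(1/\varepsilon))^2\big),$$
such that for $D\ge D_0$ every $\kappa$-accurate curve satisfies
$$|\xi_t(f_{\mathbf u}\mathbf 1_{\sigma\le1})-\rho_t(f_{\mathbf u})|\le\varepsilon .$$
This holds for all $t\le T$, all $\mathbf u\in\mathcal U^j$, and all locally Lipschitz $f$ with $f(0)=0$ and $|\nabla f(z)|\le1+|z|$. In the single-term case, $\kappa\le(e^T/\varepsilon)^C$.

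**Lemma 3 (Tails).** Under the same assumptions there is $\Lambda=e^{CT}$, independent of $\kappa$, with the following property. For each $\kappa$ and all sufficiently large $D$, every $\kappa$-accurate curve satisfies, for $t\le T$,
$$\xi_t(\sigma>1)\le D^{-\kappa},\qquad\tilde\xi_t(\sigma^2)=o(1),\qquad\|u\cdot x\|_{L^{2n}(\tilde\xi_t)}\le\Lambda\sqrt n\quad(u\in\mathcal U,\ 1\le n\le\kappa).$$

Both proofs use two preliminary facts.

*The drift.* We have $u\cdot\nabla V_t=(1-\theta_t)\,u\cdot x+\theta_t\,u\cdot\nabla V$. After increasing $q$ by one, Assumption 3 therefore gives
$$u\cdot\nabla V_t(x)=\mathbf E\,(g_t)_{\mathbf v}(x).\tag{10}$$
Here $\mathbf E$ averages over a finitely supported law of $((g_t)_{t\le T},\mathbf v)$ that depends only on $u$. Each $g_t$ obeys the bounds of Assumption 3 and is continuous in $t$.

*Polynomial tests.* Direct computation gives
$$|\mathcal L_t\sigma|=\ell^{-2}|d-x\cdot\nabla V_t|\le C(\sigma+\tau),\qquad|\nabla\sigma|^2\le2\sigma\tau .\tag{11}$$
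It also gives $\mathcal L_t(wQ)=w(\mathcal L_t+\mathcal R_t)Q$, where
$$\mathcal R_tQ=-2\ell^{-2}x\cdot\nabla Q+(|\nabla\sigma|^2-\mathcal L_t\sigma)\,Q .$$
Let $Q_s$ be polynomials of degree at most $2J$ whose coefficients are $C^1$ in $s$. A $\kappa$-accurate curve then satisfies
$$\Big|\tilde\xi_t(Q_t)-\rho_0(wQ_0)-\int_0^t\tilde\xi_s\big((\partial_s+\mathcal L_s+\mathcal R_s)Q_s\big)ds\Big|\le D^{-A\kappa-1}\Big(\|Q_t\|_1+\int_0^t\|\partial_sQ_s\|_1ds\Big).\tag{12}$$
Indeed, integration by parts in time shows that the expression inside the absolute value equals $\mathcal E_t(wQ_t)-\int_0^t\mathcal E_s(w\,\partial_sQ_s)\,ds$.

**Proof of Lemma 2.** Fix $t$, $\mathbf u$ and $f$. Enlarge $\Lambda$ so that $\Lambda\ge2je^{eqLT}$. For $\delta\in(0,\frac12)$, to be chosen in Step 4, set
$$R=\delta^{-1/2},\qquad M=\lceil\delta^{-2}\rceil,\qquad r=\lceil\log(1/\delta)\rceil .$$
In the single-term case take $M=1$. We will show that $\tilde\xi_t(f_{\mathbf u})$ is close to a number that does not depend on the curve.

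*Step 1: a random forest of directions.* Start with $j$ roots labelled $u_1,\dots,u_j$. At each vertex $v$ of depth $|v|<r$, with label $u_v$, draw $M$ fresh independent samples from the law in (10) for $u_v$. Each sample supplies a function $g_s$ and $q$ labelled children. The forest has
$$m=j\sum_{n\le r}(qM)^n$$
vertices, a number independent of $d$. Define $\Pi:\mathbb R^d\to\mathbb R^m$ by $(\Pi x)_v=u_v\cdot x$. From now on $\mathbf E$ averages over the forest, with the curve fixed.

Clip each sampled $g_s$ to $[-1/\delta,1/\delta]$ and convolve it with a sufficiently narrow smooth density. The result $\hat g_s$ has bounded derivatives of all orders, is $L$-Lipschitz in each variable, and satisfies $|\hat g_s-g_s|\le\delta(1+g_s^2)$.

For an internal vertex $v$, let $b_{s,v}(z)$ be the average of its $M$ functions $\hat g_s$, each evaluated at the variables of its own children. For a leaf, let $b_{s,v}=0$.

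Lemma 3 gives $\|(g_s)_{\mathbf v}\|_{L^2(\tilde\xi_s)}\le C\Lambda$. Conditionally on $u_v$, the average of the $M$ unmodified functions has mean $u_v\cdot\nabla V_s(x)$ at each $x$. Its variance, integrated against $\tilde\xi_s$, is at most $C\Lambda^2/M$, and it is zero in the single-term case. Hence
$$\mathbf E\,\tilde\xi_s\big(|b_{s,v}\circ\Pi-u_v\cdot\nabla V_s|\big)\le\begin{cases}C\Lambda^2\delta,&|v|<r,\\ C\Lambda,&|v|=r.\end{cases}\tag{13}$$

*Step 2: a backward equation on the forest.* Compose $f$ with the projection onto the ball of radius $R$, and mollify slightly. This gives a smooth, $2R$-Lipschitz function $\hat f$ with bounded derivatives and
$$|\hat f|\le2/\delta,\qquad|\hat f(z)-f(z)|\le\delta+2|z|^3/R.\tag{14}$$
Consider the diffusion $d\zeta_s=-b_s(\zeta_s)\,ds+\sqrt2\,\Pi\,dB_s$ in $\mathbb R^m$. Let $\varphi_s(z)$ be the expectation of $\hat f$ at the root coordinates of $\zeta_t$, given $\zeta_s=z$.

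The drift and $\hat f$ are bounded and have bounded continuous spatial derivatives of all orders. So $\varphi$ is $C^{1,2}$ with bounded derivatives and solves Kolmogorov's equation
$$\partial_s\varphi+\sum_{v,v'}(u_v\cdot u_{v'})\,\partial_v\partial_{v'}\varphi-b_s\cdot\nabla\varphi=0.$$
No ellipticity is needed for this (Friedman, 1975, Chapter 5).

Drive two solutions with the same noise, and let their initial values differ only at $v$. Then only $v$ and its ancestors are affected. The difference at $v$ stays constant. The difference at a parent grows at rate at most $L/M$ times the difference at its child. Thus
$$|\partial_v\varphi_s|\le\lambda_v:=2R\,\frac{(LT/M)^{|v|}}{|v|!}.$$
These bounds are deterministic. Their sum over depth $n$ is $2Rj(qLT)^n/n!$, so
$$\sum_v\lambda_v\le R\Lambda,\qquad\sum_{|v|=r}\lambda_v\le R\Lambda\delta.\tag{15}$$

Let $\eta$ be the probability density on $\mathbb R$ proportional to $(\sin(y/4)/y)^4$. It has a finite first moment, and its Fourier transform is supported in $[-1,1]$. Put $\eta_\delta(y)=\prod_v\delta^{-1}\eta(y_v/\delta)$ and $\psi_s=\varphi_s*\eta_\delta$. Then $|\partial_v\psi_s|\le\lambda_v$, and
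$$(\partial_s+\mathcal L_s)(\psi_s\circ\Pi)=\big[(b_s\cdot\nabla\varphi_s)*\eta_\delta-b_s\cdot\nabla\psi_s\big]\circ\Pi+\sum_v\big(b_{s,v}\circ\Pi-u_v\cdot\nabla V_s\big)\,(\partial_v\psi_s)\circ\Pi .$$
The coordinatewise Lipschitz constants of each $b_{s,v}$ sum to at most $qL$. The square bracket is therefore bounded by $C\delta\sum_v\lambda_v$. Combining (13) and (15),
$$\mathbf E\,\tilde\xi_s\big(|(\partial_s+\mathcal L_s)(\psi_s\circ\Pi)|\big)\le C\Lambda^3\sqrt\delta.\tag{16}$$
At the final time, (14), Lemma 3 and $|\psi_t-\hat f|\le CR\delta$ give
$$\tilde\xi_t\big(|\psi_t\circ\Pi-f_{\mathbf u}|\big)\le C\Lambda^3\sqrt\delta.\tag{17}$$

*Step 3: replacing $\psi_s$ by a polynomial.* Put
$$H=m\Lambda/\delta,\qquad\kappa=\lceil e^4H^2+A\rceil+4 .$$
Let $P_s$ be the Taylor polynomial of $\psi_s$ at $0$ of degree $\kappa-1$.

Bernstein's inequality states that a bounded function $\chi$ with spectrum in $[-1/\delta,1/\delta]^m$ satisfies $\|\partial^\beta\chi\|_\infty\le\delta^{-|\beta|}\|\chi\|_\infty$. Each of the functions
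$$\chi\in\{\psi_s,\ \partial_v\psi_s,\ \partial_v\partial_{v'}\psi_s,\ \partial_s\psi_s\}$$
has spectrum in this cube and is bounded by $H^3$. For the last one, the mollified Kolmogorov equation gives the bound $2m^2\delta^{-3}+R\Lambda/\delta\le H^3$.

The corresponding derivative of $P_s$ is the Taylor polynomial of $\chi$ of degree $n-1$, for some $n\in\{\kappa-2,\kappa-1,\kappa\}$. The remainder at $z$ is at most $H^3(|z|_1/\delta)^n/n!$. By Lemma 3, its composition with $\Pi$ has $L^2(\tilde\xi_s)$ norm at most
$$H^3\frac{(H\sqrt n)^n}{n!}\le H^3\Big(\frac{eH}{\sqrt n}\Big)^n\le H^3e^{-n}\le H^{-3}.$$
Replacing $\psi_s$ by $P_s$ therefore changes the left sides of (16) and (17) by at most $H^{-3}(1+m^2+Cm\Lambda)\le C\delta$. So both estimates hold for $P_s$.

*Step 4: conclusion.* Apply (12) to $Q_s=P_s\circ\Pi$. The coefficients of $P_s$ and $\partial_sP_s$ are bounded by $C_*$, and $\|u_v\cdot x\|_1\le\sqrt d$. Hence the right side of (12) is at most $C_*D^{\kappa/2-A\kappa-1}=o(1)$.

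Next, $x\cdot\nabla Q_s=(z\cdot\nabla P_s)\circ\Pi$, so (11) gives
$$|\mathcal R_sQ_s|\le C_*(\sigma+\tau)(1+|\Pi x|_1)^\kappa .$$
By the Cauchy–Schwarz inequality and Lemma 3, $\tilde\xi_s(|\mathcal R_sQ_s|)=o(1)$. Averaging (12) over the forest now yields
$$\big|\tilde\xi_t(f_{\mathbf u})-\mathbf E\,\rho_0(wQ_0)\big|\le CT\Lambda^3\sqrt\delta+o(1).$$
The number $\mathbf E\,\rho_0(wQ_0)$ does not depend on the curve, and the exact flow is $\kappa$-accurate. Therefore
$$|\tilde\xi_t(f_{\mathbf u})-\tilde\rho_t(f_{\mathbf u})|\le CT\Lambda^3\sqrt\delta+o(1).$$

It remains to remove the weight. Since $|\mathbf 1_{\sigma\le1}-w|\le e\sigma w$, Lemma 3 and the Cauchy–Schwarz inequality let us replace $w$ by $\mathbf 1_{\sigma\le1}$ in both terms, at cost $o(1)$. Also $\rho_t(|f_{\mathbf u}|\mathbf 1_{\sigma>1})\le C_*D^{1-\kappa/2}=o(1)$.

Choose $\delta$ so that $CT\Lambda^3\sqrt\delta=\varepsilon/2$, and then take $D$ large. We have $\log(1/\delta)\le C(T+\log(1/\varepsilon))$ and $\log m\le C\log^2(1/\delta)$. When $M=1$, we have $\log m\le C\log(1/\delta)$. These give the stated bounds on $\kappa$. ∎

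**Proof of Lemma 3.** We first bound the radial tail. For $1\le n\le J$, let
$$F(\sigma)=1-e^{-\sigma}\sum_{i<n}\frac{\sigma^i}{i!},\qquad\text{so that}\qquad F'(\sigma)=\frac{e^{-\sigma}\sigma^{n-1}}{(n-1)!}.$$
We have $\sigma F'\le nF$ and $\sigma F''\le nF'$. Considering the cases $\sigma\ge\tau$ and $\sigma<\tau$ shows that $\tau F'\le\sigma F'+\tau^n$. With (11), this gives
$$\mathcal L_tF(\sigma)=F'\mathcal L_t\sigma+F''|\nabla\sigma|^2\le C_*(F+\tau^n).$$
Moreover $\rho_0(F)\le\rho_0(\sigma^n)\le C_*\tau^n$. Since $\mathcal E_t(1)=0$ and $\|\sum_{i<n}\sigma^i/i!\|_1\le e$, we also have $|\mathcal E_t(F)|\le eD^{-A\kappa-1}$. Grönwall's lemma gives
$$\xi_t(F)\le C_*(\tau^n+D^{-A\kappa-1}).$$
For $n=J$, this implies
$$\xi_t(\sigma>1)\le C_*D^{-A\kappa-1},\tag{18}$$
which proves the first claim. For $n=1$, it implies $\tilde\xi_t(\sigma^2)\le2\xi_t(1-w)=o(1)$, which is the second.

For the third claim, fix $n\le\kappa$ and put
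$$Q(z)=(n+z^2)^n,\qquad y(t)=\sup_{u\in\mathcal U}\tilde\xi_t(Q_u).$$
The function $y$ is bounded because of the weight $w$. We have $0\le Q''\le4nQ$ and $|Q'(z)|(1+|z'|)\le Cn(Q(z)+Q(z'))$. Thus (10) gives
$$\tilde\xi_t(\mathcal L_tQ_u)\le Cn\,y(t).$$
Since $x\cdot\nabla Q_u\ge0$, we have $\mathcal R_tQ_u\le C(\sigma+1)Q_u$. Furthermore,
$$\sigma wQ_u\le\sigma e^{-\sigma}(n+2\ell^2\sigma)^n\le C_*D^{A\kappa}.$$
Splitting at $\sigma=1$ and using (18), we get $\tilde\xi_t(\mathcal R_tQ_u)\le Cy(t)+C_*/D$.

Finally, $\|Q_u\|_1\le(n+d)^n\le C_*D^\kappa$ and $\rho_0(Q_u)\le(2L^2n)^n$. Inequality (12) now gives
$$y(t)\le(2L^2n)^n+\frac{C_*}D+Cn\int_0^ty(s)\,ds .$$
For $D\ge C_*$, Grönwall's lemma yields $y(t)\le(\Lambda^2n)^n$ with $\Lambda=e^{CT}$. The constant $C$ does not depend on $n$ or $\kappa$. ∎

## Appendix D. Proofs for Section 3

We use standard consequences of the log-Sobolev inequality (Otto and Villani, 2000; Bakry et al., 2014). It passes to product measures with the same constant. It implies Talagrand's inequality $W_2^2(\rho,\pi_t)\le\frac2\alpha\mathsf{KL}(\rho|\pi_t)$. It also implies $\mathrm{Var}_{\pi_t}(f)\le\alpha^{-1}\pi_t(|\nabla f|^2)$, and hence $\pi_t(|x|^4)\le Cd^2$.

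**Proof of Theorem 3.** Recall that the constants $C$ do not depend on $T$.

*Step 1: the exact tempered flow stays near $\pi_t$.* Put
$$\mathsf e(t)=\mathsf{KL}(\rho_t|\pi_t),\qquad\Delta_t=|\rho_t(U)-\pi_t(U)|.$$
By Chebyshev's inequality, conditioning the Gaussian on $|x|\le2\sqrt D$ removes mass at most $2/(9D)$. So $\mathsf e(0)\le1/D$.

Expand $U$ to first order along an optimal coupling of $\pi_t$ and $\rho_t$. Since $\|\nabla^2U\|_{\rm op}\le2L$,
$$\Delta_t\le\sqrt{Ld_*}\,W_2(\rho_t,\pi_t)+L\,W_2^2(\rho_t,\pi_t)\le C\big(\sqrt{d_*\mathsf e(t)}+\mathsf e(t)\big).$$
The entropy dissipation identity for the Fokker–Planck equation and the log-Sobolev inequality give, for almost every $t$,
$$\mathsf e'(t)\le-2\alpha\,\mathsf e(t)+\Delta_t/T\le-\alpha\,\mathsf e(t)+Cd_*/T^2,$$
once $T\ge C$. For $D\ge T^2$, it follows that $\mathsf e(t)\le Cd_*/T^2$, and so
$$\Delta_t\le Cd_*/T.\tag{19}$$

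*Step 2: the mean of $U$ under the particles.* Let $\mathsf E_n=\frac1N\mathsf{KL}(p_n^N|\pi_{t_n}^{\otimes N})$. By exchangeability and superadditivity of relative entropy with respect to a product measure,
$$\mathsf{KL}(\mathrm{Law}(X_n^1)|\pi_{t_n})\le\mathsf E_n.\tag{20}$$
Take $\kappa$ from Lemma 2 with $j=q+1$ and accuracy $1/T$, so that $\kappa\le e^{CT^2}$. Choose $c$ large enough for (9). Let $\mathcal G$ be the event that $\rho^N(\cdot)$ is $\kappa$-accurate, and put
$$\mathcal B_n=\mathcal G^c\cup\{\sigma(X_n^1)>1\}.$$
The event $\mathcal G$ is invariant under relabelling of the particles. So (9) and Lemma 3 give $\mathbb P(\mathcal B_n)\le2D^{-\kappa}$, and
$$\mathbb E\rho_n^N(U)=\mathbb E\big[\mathbf 1_{\mathcal G}\,\rho_n^N(U\mathbf 1_{\sigma\le1})\big]+\mathbb E\big[U(X_n^1)\mathbf 1_{\mathcal B_n}\big].$$
Apply Lemma 2 to each function $G/L$ in Assumption 4(2). Since $|\rho_{t_n}(U)|\,\mathbb P(\mathcal G^c)=o(1)$, the first term is at most $\rho_{t_n}(U)+Ld_*/T+o(1)$.

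For the second term, use (20) to couple $X_n^1$ with $Y\sim\pi_{t_n}$ so that $\mathbb E|X_n^1-Y|^2\le2\mathsf E_n/\alpha$. Then
$$\mathbb E\big[|U(X_n^1)|\mathbf 1_{\mathcal B_n}\big]\le C\,\mathbb E|X_n^1-Y|^2+C\,\mathbb E\big[(d+|Y|^2)\mathbf 1_{\mathcal B_n}\big]\le C\mathsf E_n+CD^{1-\kappa/2}.$$
Thus
$$\mathbb E\rho_n^N(U)\le\rho_{t_n}(U)+Ld_*/T+C\mathsf E_n+o(1).\tag{21}$$

*Step 3: entropy balance.* We have $\mathsf E_n=\mathcal F_n+\log Z_{t_n}$ and $\frac d{dt}\log Z_t=-\pi_t(U)/T$. Summing (7) and dropping the dissipation gives
$$\mathsf E_n\le\frac1D+T\mathsf P\nu+\frac1T\sum_{i=1}^n\int_{t_{i-1}}^{t_i}\big(\mathbb E\rho_i^N(U)-\pi_t(U)\big)\,dt .$$
For $t\in[t_{i-1},t_i]$, Itô's formula gives $|\rho_{t_i}(U)-\rho_t(U)|\le C_*Dh=o(1)$. Insert (19) and (21), and take $D$ so large that all $o(1)$ terms are at most $1/T$. Then
$$\mathsf E_n\le\frac{Cd_*}T+\frac{Ch}T\sum_{i=1}^n\mathsf E_i .$$
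There are at most $T/h$ terms in the sum, so the discrete Grönwall lemma gives $\mathsf E_n\le Cd_*/T$.

Choose $T=C_1/\varepsilon$ with $C_1$ large. Then $\mathsf E_{T/h}\le\varepsilon d_*$, and $c=\exp(C_2/\varepsilon^2)$ is large enough for (9). The other assertions follow from (20) and Talagrand's inequality for $\pi^{\otimes N}$. ∎

**Proof of Corollary 1.** We may assume $\alpha\le1$. Every $V_t$ is then $\alpha$-strongly convex, so the Bakry–Émery criterion gives the log-Sobolev inequality. From
$$\pi_t(x\cdot\nabla V_t)=d,\qquad x\cdot\nabla V_t\ge\alpha|x|^2-L\sqrt d\,|x|,$$
we get $\pi_t(|x|^2)\le Cd$, and hence $\pi_t(|\nabla U|^2)\le Cd$. Moreover,
$$\frac{U(x)}d=\frac1d\sum_{a=1}^d\int_0^1(u_a\cdot x)\big(u_a\cdot\nabla V(sx)-s\,u_a\cdot x\big)\,ds .$$
By Assumption 3, this is a mixture of functions $G_{\mathbf u}$ with $G(z)=z_0(g(sz_1,\dots,sz_q)-sz_0)$. So Assumption 4 holds with $d_*=d$ after enlarging $L$, and Theorem 3 gives part 1.

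For the plain flow, synchronous coupling gives
$$\frac1d\sum_aW_1(\rho_T^{u_a},\pi^{u_a})\le\frac{W_2(\rho_T,\pi)}{\sqrt d}\le e^{-\alpha T}\frac{W_2(\rho_0,\pi)}{\sqrt d}\le Ce^{-\alpha T}.$$
Part 2 follows from Theorem 2 with $j=1$. ∎

## Appendix E. Checking the Assumptions

**Inverse multiquadric kernels.** Take $\ell=D$ and $s_0=b^2/(2D^2)\in[\frac1{2D^2},\frac12]$. Write
$$(1+|x|^2/b^2)^{-\gamma}=\frac1{\Gamma(\gamma)}\int_0^\infty s^{\gamma-1}e^{-s}\,e^{-s|x|^2/b^2}\,ds .$$
For $s\in[s_0,s_0(1+1/D)]$, the Fourier transform of $e^{-s|x|^2/b^2}$ is at least $(s_0/s)^{d/2}\ge e^{-1/2}$ times that of $e^{-|x|^2/(2\ell^2)}$. This interval has mixing mass at least $c_\gamma D^{-2\gamma-1}$, for some $c_\gamma>0$. Bochner's theorem then gives Assumption 1(2), with $A$ depending only on $\gamma$. Assumption 1(1) holds because $b\ge1$.

**Example (a).** For the $a$-th row $u_a$ of $O$,
$$u_a\cdot\nabla V=\sum_{S\ni a}\frac{c_S}L\cdot\frac L{c_S}\,\partial_aV_S .$$
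Placing the remaining weight on the zero function gives Assumption 3(1). In the coordinates $y$, the Hessian has absolute row sums at most $qL$. Also $|\nabla V(0)|\le L\sqrt d$.

**Example (b).** Add a zero term so that $\sum_i|c_i|=1$. For $|u|\le1$,
$$u\cdot\nabla V(x)=\sum_i|c_i|\Big[L\,\frac{\mathsf Hu}L\cdot x+\operatorname{sign}(c_i)\,(u\cdot v_i)\,F_i'(v_i\cdot x)\Big].$$
Both $\mathsf Hu/L$ and $v_i$ lie in the unit ball, so Assumption 3(1) holds with $q=2$. Also $\|\nabla^2V\|_{\rm op}\le2L$ and $|\nabla V(0)|\le L$.

**Gaussian initialization.** Its density is at most twice the standard Gaussian density. Hence $\int\rho_0\log\rho_0\le0$, and $\rho_0((u\cdot x)^{2n})\le2(2n-1)!!\le2n^n$ for $|u|\le1$.
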